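# A short convergence proof for an inertial subgradient-type method for monotone variational inequalities and fixed point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Fang and Chen proposed an inertial subgradient-type algorithm for finding a solution of a variational inequality that is also fixed by countably many nonexpansive mappings in a real Hilbert space. We give a short proof that the iterates converge strongly to the common solution nearest to the starting point. The assumptions are theirs: the operator is monotone and Lipschitz continuous, a common solution exists, and the parameters lie in their prescribed ranges. The proof rests on one inequality that treats the variational inequality and the fixed point constraints together. Its only prerequisites are the basic properties of projections and weak sequential compactness.

**Keywords** Inertial subgradient-type method · Variational inequalities · Nonexpansive mapping · Hybrid projection method · Strong convergence

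## 1 Introduction

Let $\mathbb H$ be a real Hilbert space, $C\subseteq\mathbb H$ a nonempty closed convex set, and $F:\mathbb H\to\mathbb H$ a mapping. We write $VI(F,C)$ for the set of points $x^*\in C$ such that

$$\langle F(x^*),y-x^*\rangle\ge0,\quad\forall\,y\in C.\tag{1.1}$$

We call $F$ *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y$, and *$L$-Lipschitz continuous* if $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y$. A $1$-Lipschitz continuous mapping $T$ is *nonexpansive*, and $\mathrm{Fix}(T)$ denotes its set of fixed points. The metric projection onto $C$ is $P_C$.

For monotone and $L$-Lipschitz continuous $F$, the extragradient method of Korpelevich [13] solves (1.1) with two projections onto $C$ per iteration. Censor, Gibali and Reich [9] replaced the second one by a projection onto a half-space:

$$\begin{cases}y_i=P_C(x_i-\lambda F(x_i)),\\ H_i=\{x\in\mathbb H:\langle x_i-\lambda F(x_i)-y_i,x-y_i\rangle\le0\},\\ x_{i+1}=P_{H_i}(x_i-\lambda F(y_i)).\end{cases}\tag{1.2}$$

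This scheme converges weakly when $0<\lambda<1/L$ and (1.1) is solvable. Strong convergence can be forced by the hybrid projection step, which goes back to Haugazeau [12] and was developed in [3, 11, 16, 19]. Nadezhkina and Takahashi [15] combined this step with the extragradient method and one nonexpansive mapping, and it was combined with (1.2) in [10].

Zhang, Fang and Chen [20] added an inertial term and countably many nonexpansive mappings $T_j:C\to C$. Their method is Algorithm 3.1 below. They showed [20, Theorem 3.1] that it converges strongly to $P_\Psi(x_0)$ when $F$ is monotone and Lipschitz continuous and $\Psi:=VI(F,C)\cap\bigcap_j\mathrm{Fix}(T_j)$ is nonempty. Their proof uses Bruck's theorem on infinite convex combinations [6], Opial's condition [18], Minty's lemma [14], the closedness and convexity of $\Psi$, and a criterion for strong convergence.

The closest general results are the abstract Haugazeau principle [3], [1, Proposition 2.1] and its inertial versions for monotone inclusions [2, 7]. They organize the hybrid step. To reach the theorem of [20] along that route, one must still show that $\Psi$ is closed and convex, and identify the weak cluster points by separate arguments for $F$ and for the $T_j$.

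In this paper we prove the theorem of [20] under its original assumptions, with its initialization made precise in Remark 3.1. The proof is simpler than these arguments in three respects.

First, the single inequality (3.8) carries all the information about $F$ and the $T_j$. At a solution, it shows that the algorithm is well defined and controls all the residuals. In the weak limit, it yields both the fixed point equations and the variational inequality. No appeal to Opial's condition, the demiclosedness principle or maximal monotonicity is made.

Secondly, only finite sums of the mappings occur. This removes the limit mapping of [20], Bruck's theorem and the estimate of the tail of a series.

Finally, one weak cluster point in $\Psi$ gives strong convergence of the whole sequence in one line. We need neither a convergence criterion nor the closedness and convexity of $\Psi$.

The individual devices have precedents. The extragradient estimate is that of [9, 13], kept at an arbitrary test point as in Nemirovski [17]. The estimates for the hybrid step follow [3, 11, 16], and the inertial term is handled as in [2, 7, 20]. Recovering individual residuals from a convex combination is also a known technique; see [8, Section 5]. The two substitutions in the limit inequality (3.12) are the ideas behind Browder's demiclosedness principle [5] and Minty's lemma [14]. Our contribution is to merge these arguments into one inequality and so shorten the proof.

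Section 2 lists the facts we use, and Section 3 contains the algorithm and the proof. Since the algorithm is unchanged, we refer to [20] for numerical experiments.

## 2 Preliminaries

We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $I$ for the identity. The following two facts are standard; see [4].

**Lemma 2.1** *If $D\subseteq\mathbb H$ is nonempty, closed and convex, then $P_D$ is nonexpansive and*

$$\langle x-P_D(x),v-P_D(x)\rangle\le0,\quad\forall\,x\in\mathbb H,\ v\in D.\tag{2.1}$$

**Lemma 2.2** *Every sequence in a bounded closed convex subset of $\mathbb H$ has a subsequence converging weakly to a point of that subset.*

We also use the identity

$$2\langle x-v,y-v\rangle=\|x-v\|^2+\|y-v\|^2-\|x-y\|^2.\tag{2.2}$$

## 3 Main results

The assumptions, in force throughout this section, are those of [20]:

- (A1) $F:\mathbb H\to\mathbb H$ is monotone and $L$-Lipschitz continuous, with $L>0$;
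- (A2) $T_j:C\to C$ is nonexpansive for every $j\ge1$;
- (A3) $\Psi:=VI(F,C)\cap\bigcap_{j\ge1}\mathrm{Fix}(T_j)\ne\emptyset$.

Fix numbers $l_j>0$ with $l:=\sum_{j\ge1}l_j<\infty$. Put $S_0=L_0=I$ and, for $i,j\ge1$,

$$S_j=T_jP_C,\qquad k_i=\sum_{j=1}^il_j,\qquad L_i=\sum_{j=1}^i\frac{l_j}{k_i}S_j.$$

Every $S_j$ is nonexpansive on $\mathbb H$ and fixes each point of $\Psi$.

**Algorithm 3.1** ([20]) *Take $x_{-1},x_0\in\mathbb H$, $\lambda\in(0,1/L)$ and $\theta,a,b,c\in(0,1)$. Let $\theta_i\in[0,\theta)$, $\alpha_i\in[a,1]$ and $\beta_i\in[b,c]$. For $i=0,1,2,\dots$, perform the following steps.*

**Step 1.** $w_i=x_i+\theta_i(x_i-x_{i-1})$.

**Step 2.** $y_i=P_C(w_i-\lambda F(w_i))$.

**Step 3.** $z_i=P_{H_i}(w_i-\lambda F(y_i))$, *where*

$$H_i=\{x\in\mathbb H:\langle w_i-\lambda F(w_i)-y_i,x-y_i\rangle\le0\}.\tag{3.1}$$

**Step 4.** $t_i=(1-\alpha_i)w_i+\alpha_i[\beta_iz_i+(1-\beta_i)L_iz_i]$.

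**Step 5.** $x_{i+1}=P_{A_i\cap B_i}(x_0)$, *where*

$$A_i=\{x\in C:\langle x_i-x,x_0-x_i\rangle\ge0\},\tag{3.2}$$

$$B_i=\{x\in C:\|t_i-x\|\le\|w_i-x\|\}.\tag{3.3}$$

*Remark 3.1* In [20] the two initial points are named $x_0,x_1$, but the iteration and its analysis start at $i=0$. This requires $x_{-1}$ and $L_0$, which we have supplied. The choice $L_0=L_1$ works equally well.

The proof below also covers a start at $i=1$ whenever $\Psi\subseteq A_1$. This includes the choice $x_1=x_0$ made in the experiments of [20]. A start at $i=1$ with arbitrary $x_1$ cannot be allowed: for $C=\mathbb H=\mathbb R$, $F=0$, $T_j=I$, $x_0=0$ and $x_1=1$, every later iterate equals $1$, whereas $P_\Psi(x_0)=0$.

By (2.2), the sets in Step 5 can be written as

$$A_i=\{x\in C:\|x-x_i\|^2\le\|x-x_0\|^2-\|x_i-x_0\|^2\},\tag{3.4}$$

$$B_i=\{x\in C:\|t_i-w_i\|^2\le2\langle t_i-w_i,x-w_i\rangle\}.\tag{3.5}$$

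Both are closed and convex, by (3.2) and (3.5). Step 4 can be written as

$$t_i-w_i=\sum_{j=0}^i\mu_{ij}e_{ij},\qquad e_{ij}:=S_jz_i-w_i.\tag{3.6}$$

Here $\sum_j\mu_{ij}=\alpha_i\le1$, with $\mu_{00}=\alpha_0$ and, for $1\le j\le i$,

$$\mu_{i0}=\alpha_i\beta_i\ge ab,\qquad\mu_{ij}=\alpha_i(1-\beta_i)\frac{l_j}{k_i}\ge a(1-c)\frac{l_j}{l}.\tag{3.7}$$

Put $\kappa:=1-\lambda^2L^2>0$.

**Proposition 3.1** *Let $w_i\in\mathbb H$, and let $y_i,z_i$ be given by Steps 2 and 3. For every $u\in C$ and $j\ge0$, the vector $r=e_{ij}+u-S_ju$ satisfies*

$$\|r\|^2+\kappa\|w_i-y_i\|^2\le2\langle r,u-w_i\rangle+2\lambda\langle F(u),u-y_i\rangle.\tag{3.8}$$

*Proof* Write $w,y,z$ for $w_i,y_i,z_i$. By (2.1), $C\subseteq H_i$, so $u\in H_i$. Then (2.1) for $P_{H_i}$ and the inclusion $z\in H_i$ give, respectively,

$$\langle w-z,u-z\rangle\le\lambda\langle F(y),u-z\rangle,\qquad\langle w-y,z-y\rangle\le\lambda\langle F(w),z-y\rangle.$$

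Add these inequalities, multiply by $2$, and use (2.2) and then (A1):

$$\begin{aligned}&\|z-u\|^2-\|w-u\|^2+\|w-y\|^2+\|z-y\|^2\\&\qquad\le2\lambda\langle F(y),u-y\rangle+2\lambda\langle F(w)-F(y),z-y\rangle\\&\qquad\le2\lambda\langle F(u),u-y\rangle+\lambda^2L^2\|w-y\|^2+\|z-y\|^2.\end{aligned}\tag{3.9}$$

Since $S_j$ is nonexpansive and $S_jz-S_ju=r-(u-w)$,

$$\|z-u\|^2\ge\|r\|^2-2\langle r,u-w\rangle+\|w-u\|^2.$$

Inserting this in (3.9) gives (3.8). □

**Proposition 3.2** *Algorithm 3.1 is well defined. For every $i\ge0$ and $p\in\Psi$, we have $p\in A_i$ and*

$$\sum_{j=0}^i\mu_{ij}\big(\|e_{ij}\|^2+\kappa\|w_i-y_i\|^2\big)\le2\langle t_i-w_i,p-w_i\rangle.\tag{3.10}$$

*Proof* We have $\Psi\subseteq C=A_0$. Suppose that $x_i$ has been constructed and $\Psi\subseteq A_i$. Take $u=p\in\Psi$ in (3.8). Then $r=e_{ij}$, and $\langle F(p),p-y_i\rangle\le0$ because $y_i\in C$. Multiplying by $\mu_{ij}$ and summing over $j$ gives (3.10).

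By (3.6) and the Cauchy–Schwarz inequality, $\|t_i-w_i\|^2\le\sum_j\mu_{ij}\|e_{ij}\|^2$. So (3.10) and (3.5) show that $p\in B_i$. Hence $A_i\cap B_i$ contains $\Psi$, and $x_{i+1}$ exists. Finally, (2.1) gives $A_i\cap B_i\subseteq A_{i+1}$, which completes the induction. □

**Theorem 3.1** *Under (A1)–(A3), the sequence $\{x_i\}$ generated by Algorithm 3.1 converges strongly to $P_\Psi(x_0)$, the unique point of $\Psi$ nearest to $x_0$.*

*Proof* Put $d_i=\|x_i-x_0\|$. Both $x_{i+1}$ and the points of $\Psi$ lie in $A_i$, so (3.4) gives

$$\|x-x_i\|^2\le\|x-x_0\|^2-d_i^2,\quad\forall\,x\in\Psi\cup\{x_{i+1}\}.\tag{3.11}$$

*Step 1: $w_i-x_i\to0$, $w_i-y_i\to0$, and $e_{ij}\to0$ for each fixed $j$.*

Taking $x\in\Psi$ in (3.11) shows that $\{d_i\}$ is bounded. Taking $x=x_{i+1}$ gives $\|x_{i+1}-x_i\|^2\le d_{i+1}^2-d_i^2$. Thus $d_i$ increases to a finite limit $d$, and $x_{i+1}-x_i\to0$. It follows that $w_i-x_i\to0$ and that $\{w_i\}$ is bounded. Since $x_{i+1}\in B_i$, (3.5) yields

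$$\|t_i-w_i\|\le2\|x_{i+1}-w_i\|\to0.$$

The right side of (3.10) therefore tends to $0$, and the lower bounds (3.7) give the other two limits.

*Step 2: some $q\in\Psi$ satisfies $\|q-x_0\|\le d$.*

For $i\ge1$, the iterates lie in $\{x\in C:\|x-x_0\|\le d\}$. By Lemma 2.2, a subsequence converges weakly to a point $q$ of this set. By Step 1, along this subsequence $w_i\rightharpoonup q$ and $y_i\rightharpoonup q$, while the vector $r$ in (3.8) converges strongly to $u-S_ju$. Passing to the limit in (3.8), we get

$$\|u-S_ju\|^2\le2\langle u-S_ju+\lambda F(u),\,u-q\rangle,\quad\forall\,u\in C,\ j\ge0.\tag{3.12}$$

The choice $u=q$ gives $q=S_jq=T_jq$ for every $j\ge1$. The choice $j=0$ and $u=q+s(v-q)$, with $v\in C$ and $0<s\le1$, gives $\langle F(q+s(v-q)),v-q\rangle\ge0$. Letting $s\to0$ shows that $q\in VI(F,C)$. Hence $q\in\Psi$.

*Step 3: $x_i\to q$ and $q=P_\Psi(x_0)$.*

Taking $x=q$ in (3.11), we obtain, for the whole sequence,

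$$\|q-x_i\|^2\le d^2-d_i^2\to0.$$

Now let $i\to\infty$ in (3.11) with any $x\in\Psi$. This gives $\|x-q\|^2+\|q-x_0\|^2\le\|x-x_0\|^2$, so $q$ is the unique point of $\Psi$ nearest to $x_0$. □

*Remark 3.2* The same proof allows weaker conditions on the parameters. Keep (A1)–(A3) and $0<\lambda<1/L$. As in [2, 7], $\{\theta_i\}$ need only be bounded. It also suffices that $\alpha_i,\beta_i\in[0,1]$ and $\limsup_i\alpha_i\beta_i(1-\beta_i)>0$. Indeed, along some subsequence we then have $\mu_{i0}\ge\varepsilon$ and $\mu_{ij}\ge\varepsilon l_j/l$ for a fixed $\varepsilon>0$. The last two limits of Step 1 hold along it, Step 2 extracts $q$ from it, and Step 3 is unchanged.
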